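\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Adaptivity in Best-Policy Identification:\\ No Sample-Efficient Learner Beats Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many batches of data are needed to find an $\eps$-optimal policy in a $\gamma$-discounted MDP when action-values are linear in $d$ features over a class of policies that is closed under policy improvement. Write $H=1/(1-\gamma)$. Least-squares policy iteration solves this problem with two nested sequential loops: it makes $O(H\log(1/\eps))$ improvement steps, and each step waits for roll-outs of length $O(H\log d)$. We prove that both loops are necessary and that their costs multiply, even for randomised learners that receive exact feedback, can query any state and make $\exp(d^{\Omega(1)})$ queries. When a batch consists of whole trajectories, the best possible error after $K$ batches is $\Theta(\gamma^K)$ for fixed $\gamma$ and large $d$, and one extra batch can reduce the number of queries from exponential to polynomial. When a batch consists of single transitions, $\Theta(H^2\log d\,\log(1/\eps))$ batches are necessary and sufficient for $H\le\sqrt d$. For $H\ge d$, a learner needs as many batches as policy iteration needs queries, up to logarithmic factors. The previous lower bound for policy identification was $\Omega(\log\log d)$ batches of transitions, and only a single batch of trajectories had been ruled out.
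\end{abstract}

\section{Introduction}

Many Reinforcement Learning (RL) algorithms alternate between running the current policy and improving it. Parallel hardware makes each round of data larger, but it does not make the rounds fewer. A new policy cannot be run until the previous one has been evaluated, and a step of a trajectory cannot be simulated until the previous step has returned. We ask whether this waiting comes from the algorithms or from the problem.

We work in the multi-batch model of \citet{JPR24}, which extends the offline model of \citet{Zanette21}. A learner sends $n$ queries to a discounted Markov Decision Process (MDP) in $K$ batches and sees the answers only between batches. A batch is either a list of state-action pairs (\emph{policy-free} queries) or a list of policies to be rolled out from chosen states (\emph{policy-induced} queries). The task is best policy identification (BPI), and $H=1/(1-\gamma)$ denotes the effective horizon.

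\textbf{Linear Function Approximation:} We assume that action-values are linear in $d$ known features for every policy in some class, and that greedy improvement does not leave this class. This is the condition under which least-squares policy iteration (LSPI) \citep{LP03} has no approximation error. It makes BPI possible with a polynomial number of queries, which linearity of the optimal action-value alone does not \citep{WAS21}.

\textbf{Evaluation vs Improvement:} \citet{JPR24} proved that a sample-efficient learner needs $\Omega(\log\log d)$ batches for policy evaluation, and also for BPI with policy-free queries. Their BPI instances contain a single decision, so the difficulty is that of evaluating one policy. They left open whether there is a corresponding bound for BPI with policy-induced queries. They also showed that $d$ fully adaptive queries evaluate a policy exactly for every $\gamma$, and noted that the argument does not extend to BPI.

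LSPI uses far more adaptivity than these bounds require. It takes $O(H\log(1/\eps))$ policy-induced batches, or $O(H^2\log d\,\log(1/\eps))$ policy-free ones. There are natural ways to try to do better. A learner could run many candidate policies at once, reuse old trajectories off-policy, or start evaluating the next policy before the current evaluation has finished.

\textit{Can a large amount of parallel data replace the sequential steps of policy iteration?}

We show that in the worst case it cannot.

\textbf{Contributions:} Our lower bounds hold for randomised learners with exact feedback and unlimited computation.
\begin{itemize}[leftmargin=*]
\item With policy-induced queries, the $\gamma^K$ rate of policy iteration is optimal among all sample-efficient learners (Theorem \ref{thm:induced}). For every $K$ there is a class of MDPs that LSPI solves exactly in $K+1$ batches, and on which $K$ batches require $\exp(\Omega(\sqrt{d/K^5}))$ queries.
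\item With policy-free queries, the costs of evaluation and improvement multiply (Theorem \ref{thm:free}). For $H\le \sqrt d$ the optimal number of batches is $\Theta(H^2\log d\,\log(1/\eps))$, even in deterministic MDPs.
\item For $H\ge d$, BPI can be solved with $O(dH\log(1/\eps))$ queries, and a sample-efficient learner needs this many \emph{batches} up to logarithmic factors (Corollary \ref{cor:regimes}). In this regime sample-efficiency requires essentially full adaptivity. In particular, the $d$-query guarantee for evaluation has no counterpart for BPI under our assumption.
\end{itemize}
Technically, we build MDPs in which the action-value of each iterate of policy iteration encodes a secret key, and this key is needed to collect any informative data about the next iterate.

\section{Preliminaries}

An MDP has a state space $\mathcal S$, an action space $\mathcal A$, rewards $r(s,a)\in[-1,1]$ and discrete transition distributions $p(\cdot|s,a)$. Policies are deterministic maps $\pi:\mathcal S\to\mathcal A$. The action-value $Q^\pi$ is the unique bounded solution of the Bellman equation
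\[
Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\big[Q^\pi(s',\pi(s'))\big],
\]
and $V^\pi(s)=Q^\pi(s,\pi(s))$. The optimal values are $Q^\star$ and $V^\star$. A subscript $M$ indicates the MDP when needed.

A \emph{greedy rule} $\mathcal G$ maps a function $Q$ to a policy that maximises $Q(s,\cdot)$ in every state, breaking ties in some fixed way. We assume that the maxima are attained whenever $\mathcal G$ is applied. Policy iteration is the sequence $\pi_{k+1}=\mathcal G(Q^{\pi_k})$. It satisfies \citep[Section 6.4]{Puterman94}
\begin{equation}\label{eq:PI}
\|V^\star-V^{\pi_k}\|_\infty\le\gamma^k\|V^\star-V^{\pi_0}\|_\infty .
\end{equation}
We write $[N]=\{1,\dots,N\}$, $\mathcal B_m$ for the Euclidean unit ball of $\R^m$, and $\otimes$ for the tensor product. Matrices and tensors carry the entrywise inner product and its norm $\|\cdot\|$. Logarithms are natural.

\section{Problem Setting}

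The problem and the learning model are those of \citet{JPR24}.

\subsection{Best Policy Identification (BPI)}

The learner knows a class $\mathcal M$ of MDPs with common $\mathcal S$, $\mathcal A$ and $\gamma$, and a starting state $\bar s$. It interacts with an unknown $M\in\mathcal M$ and then returns a policy $\widehat\pi$.

\begin{definition}
A learner is $(\eps,\delta)$-sound for $\mathcal M$ if $\mathbb P\big(V^\star_M(\bar s)-V_M^{\widehat\pi}(\bar s)<\eps\big)>1-\delta$ for every $M\in\mathcal M$. The probability is over the learner's internal randomness.
\end{definition}

\subsection{Multi-Batch Learning Model}

A query is a pair $(s,a)$, and its feedback is $r(s,a)$ together with the entire distribution $p(\cdot|s,a)$. In batch $k=1,\dots,K$, the learner uses all earlier feedback to specify a set of queries $\mu_k$ in one of two ways.

\textbf{1. Policy-Free Queries:} The learner lists the elements of $\mu_k$.

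\textbf{2. Policy-Induced Queries:} The learner lists finitely many triplets $(s,\pi,\lambda)$, each made of a state, a policy and a length. The set $\mu_k$ contains every pair that, for some triplet, is visited with positive probability at a time $t<\lambda$ when $\pi$ is followed from $s$.

The total number of queries is $n=\sum_k|\mu_k|$. Bounds on $n$ and $K$ are required to hold on every MDP of the class. A learner is \emph{sample-efficient} if $n$ is polynomial in $d$, $H$ and $1/\eps$. Exact feedback can be used to generate samples, so it can only help the learner.

\section{Main Results}\label{sec:results}

Throughout we take $\gamma\ge6/7$, which includes the range $\gamma>\sqrt{3/4}$ of \citet{JPR24}. The letters $c$ and $C$ denote positive absolute constants.

\begin{assumption}[Realizability and closure]\label{ass:main}
The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathcal B_d$, a policy $\pi_0$ and a greedy rule $\mathcal G$. For every $M\in\mathcal M$ there is a set of policies $\Pi_M\ni\pi_0$ such that every $\pi\in\Pi_M$ satisfies
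\begin{enumerate}[label=(\roman*)]
\item $Q^\pi_M(s,a)=\phi(s,a)^T\theta^\pi_M$ for some $\theta^\pi_M\in\mathcal B_d$ and all $(s,a)$;
\item $\mathcal G(Q^\pi_M)\in\Pi_M$.
\end{enumerate}
\end{assumption}

Part (i) is Assumption 4.1 of \citet{JPR24}, under which they prove their bound for policy-induced queries. Part (ii) is closure under policy improvement, a standard condition in policy optimisation \citep{SG14,BR24}. Both parts hold if all policies have linear action-values. Apart from the normalisation, they also hold for stabilising linear controllers in linear-quadratic control \citep{Bradtke92}, where general policies do not have linear action-values.

The next proposition records what LSPI achieves in this model. It is a routine combination of ideas from \citet{LSW20} and \citet{JPR24}, and we prove it in Appendix \ref{app:upper}.

\begin{proposition}[LSPI]\label{prop:upper}
Let Assumption \ref{ass:main} hold, let $\eps,\delta\in(0,1/2]$, and set $I=\lceil H\log(3/\eps)\rceil$ and $L=\lceil H\log(4d)\rceil$.
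\begin{enumerate}[label=(\alph*)]
\item $K$ policy-induced batches, each with at most $2d$ triplets of length $L$, suffice to find a policy with $\|V^\star-V^{\widehat\pi}\|_\infty\le2\gamma^K$.
\item There is an $(\eps,\delta)$-sound policy-free learner with $K\le IL$ and $n=O(d^3IL\log(dI/\delta))$.
\item There is a deterministic policy-free learner with error less than $\eps$ and $K=n\le dI$.
\end{enumerate}
\end{proposition}

In (a), a batch contains at most $2dLD^L$ queries if each transition has at most $D$ successors. This is polynomial in $d$ when $\gamma$ and $D$ are fixed, and polynomial in $d$ and $H$ when the MDP is deterministic.

\subsection{Policy-Induced Queries}

Our first result shows that a batch of trajectories can be worth no more than one step of policy iteration. The proof is in Appendix \ref{app:induced}.

\begin{theorem}\label{thm:induced}
Let $K\ge1$, $\ell\ge\log(K+2)$ and $d\ge CK^5\ell^2$. There is a class of MDPs satisfying Assumption \ref{ass:main} on which no learner using $K$ policy-induced batches and $n\le e^\ell$ queries is $(\eps,1/2)$-sound for
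\[
\eps=\frac{\gamma^K}{4\sqrt H}.
\]
On the same class, LSPI returns an optimal policy after $K+1$ batches. Each transition has at most three successors, and $\Pi_M$ is the same finite set for all $M$.
\end{theorem}

Together with Proposition \ref{prop:upper}(a), this determines the number of batches for fixed $\gamma$ and large $d$. It is
\[
\frac{\log(1/\eps)}{\log(1/\gamma)}+O_\gamma(1),
\]
so policy iteration has the optimal leading constant. The factor $\sqrt H$ comes only from the constraint $\|\theta^\pi_M\|\le1$. If we require $|Q^\pi_M|\le1$ instead, the same proofs place the optimal error between $\gamma^K/4$ and $2\gamma^K$.

\subsection{Policy-Free Queries}

With policy-free queries, following a trajectory costs one batch per step. Our second result shows that this cost has to be paid again for each improvement of the policy. The proof is in Appendix \ref{app:free}.

\begin{theorem}\label{thm:free}
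Let $0<\eps\le10^{-3}$, $\ell\ge\log(H\log(1/\eps))$ and $d\ge C\ell^3$. There is a class of deterministic MDPs with a common reward function, satisfying Assumption \ref{ass:main} for every greedy rule, on which any $(\eps,1/2)$-sound learner using $n\le e^\ell$ policy-free queries requires
\[
K\ \ge\ c\,H^2\,\log\frac1\eps\,\log\Big(1+\frac d{H\ell^3}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:regimes}
Let $d$ be sufficiently large and $\eps\le10^{-3}$. The following hold for $(\eps,1/2)$-sound policy-free learners, in the worst case over classes satisfying Assumption \ref{ass:main}.
\begin{enumerate}[label=(\roman*)]
\item If $H\le\sqrt d$ and $\eps\ge e^{-d}$, then $\Theta(H^2\log d\,\log(1/\eps))$ batches are sufficient for a sample-efficient learner and necessary for every learner with $n\le\exp(d^{1/8})$.
\item If $H\ge d$ and $H/\eps$ is polynomial in $d$, then $O(dH\log(1/\eps))$ queries are sufficient, and every sample-efficient learner needs $\Omega(dH\log(1/\eps)/\log^3d)$ batches.
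\item For $\eps=10^{-3}$ and a suitable $\gamma$, every learner needs $\exp(\Omega(d^{1/3}))$ queries.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}(b) and (c). For (i), apply Theorem \ref{thm:free} with $\ell=d^{1/8}$, so that $d/(H\ell^3)\ge d^{1/8}$. For (ii), take $\ell=O(\log d)$, with a constant depending on the polynomials involved, and use $\log(1+x)\ge x/2$ on $[0,1]$. For (iii), take $\ell=(d/C)^{1/3}$ and $H=e^\ell/7$. Then either $n>e^\ell$ or, after discarding empty batches, $n\ge K=\Omega(H)$.
\end{proof}

\subsection{Discussion}

\citet{JPR24} placed the boundary of sample-efficiency somewhere between $\Omega(\log\log d)$ batches and full adaptivity. Corollary \ref{cor:regimes} locates it for BPI under Assumption \ref{ass:main}. For long horizons it lies at the fully adaptive end: a polynomial number of parallel simulators saves at most a factor $O(\log^3d)$ in rounds over a single simulator.

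The results also separate the two sources of adaptivity. Policy improvement accounts for a factor $H\log(1/\eps)$, which is present under both query mechanisms. Policy evaluation accounts for a factor of about $\min\{d,H\log d\}$, which disappears when whole trajectories can be requested. At a fixed accuracy, policy-induced BPI therefore does not need more batches as $d$ grows. Exact identification does: for fixed $\gamma$, Theorem \ref{thm:induced} gives classes that can be solved exactly with $\mathrm{poly}(d)$ queries, but only in $\Omega((d/\log^2d)^{1/5})$ batches.

The instances of Theorem \ref{thm:free} do not depend on ties. The set $\Pi_M$ contains every constant-action policy. It also contains every policy that is greedy for a function within $\eps/(6H^2)$ of some $Q^\pi$ with $\pi\in\Pi_M$ (Remark \ref{rem:robust}). Approximate policy iteration with estimates of this accuracy therefore meets only policies with linear action-values.

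There are two limitations. Our action spaces are larger than the query budget, as are those of \citet{JPR24}. Also, our instances make the policies in $\Pi_M$ realizable, and we do not claim the same bounds under the stronger assumption that all policies are realizable.

\subsection{Related Works}

\textbf{Multi-batch RL with linear action-values:} \citet{Zanette21} showed that one batch of trajectories does not suffice for BPI when $Q^\star$ is linear. The $\Omega(\log\log d)$ bound of \citet{JPR24} for policy-free BPI holds even when all policies are realizable. Under that stronger assumption and a coverage condition, one batch of trajectories suffices in finite-horizon MDPs \citep{TWS24,Zheng26}. Theorem \ref{thm:induced} shows that off-policy trajectories are far weaker when only an improvement-closed class is realizable, even though the learner can cover the feature space at will. \citet{KT25} study computational hardness when realizability is restricted to a policy class.

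\textbf{Lower bounds for policy iteration:} Howard's algorithm can take exponentially many iterations \citep{Fearnley10}, even in deterministic MDPs \citep{ZY26}. \citet{JPR23} showed that the $\gamma^K$ rate cannot be improved within the family of policy mirror descent methods, and \citet{BK26} gave an iteration lower bound for natural policy gradient. These results concern particular update rules on tabular MDPs, which an unrestricted learner solves in one batch. Our bounds apply to all learners.

\textbf{Deployment efficiency:} In finite-horizon linear MDPs without resets, the number of deployments must grow almost linearly with the horizon, and this is attainable \citep{Huang22,QW23}. The obstacle there is reaching distant states, and it vanishes when any state can be queried. To our knowledge, Theorem \ref{thm:free} is the first bound for BPI with a generative model in which a polynomially learnable class needs a number of rounds that is superlinear in the horizon.

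\section{Proof Sketch}

Both constructions use exponentially many nearly orthogonal unit vectors $g_a$, whose indices we call \emph{keys}. Such vectors were used in RL lower bounds by \citet{DKWY20}. We borrow from \citet{WAS21} and \citet{WWK21} the idea of postponing a payment by multiplying its weight by an inner product of two distinct keys. In those works the key is never revealed. Here policy iteration must discover the keys one at a time, and no other learner may discover them faster.

\textbf{Policy-induced queries:} The MDP has layers $1,\dots,K+1$ and a secret key $k_j$ for each layer. Up to a constant, the value of a guess $(a,b)$ in layer $j$ is proportional to $\ip{g_a}{g_{k_{j-1}}}\ip{g_b}{g_{k_j}}$. The environment pays this value, and so reveals something about $k_j$, only if $a=k_{j-1}$. Otherwise it offers to replace $a$ by any other key $b'$, multiplying the weight by $\ip{g_a}{g_{b'}}$. The offer is the same in all instances, and a policy that knows $k_{j-1}$ collects exactly the linear value from it.

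Two further ingredients give Assumption \ref{ass:main}. The payment is withheld from policies that do not know $k_{j-1}$, which keeps their values linear too. Also, each guess is tried in layer $j-1$ with a small probability, which makes the correct guess greedy as soon as that layer is solved. Trajectories only move down the layers, so a key found in one batch cannot be used above it until the next batch.

\textbf{Policy-free queries:} Here each key $b$ has its own \emph{room}, which is the set of states reached by playing $b$. The dynamics in room $b$ determine the action-value of the policy that always plays $b$, and they affect no other constant-key policy. We use this freedom to make the greedy policies follow a hidden path $b_0\to b_1\to\dots\to b_{J+1}$, as in lower bounds for local search \citep{Aldous83}. Only the last room has positive rewards. The values approach the optimum by a factor $\gamma^{O(1)}$ per step, so the path can have length $J=\Theta(H\log(1/\eps))$.

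Inside room $b_j$, the key $b_{j+1}$ is concealed behind $T$ nested random subspaces. Each is smaller than the previous one by a fraction of order $1/H$, so $T$ is of order $H\log d$ for moderate $H$. A batch uncovers one subspace. The rooms cannot be explored in parallel, because room $b_{j+1}$ cannot be located until room $b_j$ is finished. This gives $\Omega(JT)$ batches.

\textbf{Comparison to \citet{JPR24}:} The projection onto nested subspaces inside one room is their mechanism, which extends that of \citet{Zanette21}. We draw the subspaces at random in place of using a packing, and we use a round-by-round argument in the style of \citet{Nemirovski94}. The new part is the system of rooms. It places exponentially many evaluation problems in the same $d$ dimensions and forces a long chain of them to be solved in order.

\section{Conclusion}

When action-values are linear on an improvement-closed class of policies, LSPI has optimal worst-case adaptivity. For fixed $\gamma$, its number of trajectory batches is optimal up to an additive constant. Its number of transition batches is optimal up to a constant factor for $H\le\sqrt d$, and up to logarithmic factors for longer polynomial horizons. It remains open whether the factor $\log^3 d$ in Corollary \ref{cor:regimes}(ii) can be removed, and whether nearly $H^2$ batches are still needed when the number of actions is small.

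\appendix

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

All three learners run policy iteration from $\pi_0$ with exact evaluations. The iterates belong to $\Pi_M$, so their values lie in $[-1,1]$, and so does the limit $V^\star$. By \eqref{eq:PI}, evaluating $\pi_0,\dots,\pi_{k-1}$ yields a policy $\pi_k$ with error at most $2\gamma^k$. This is less than $\eps$ for $k=I$. It remains to evaluate a given $\pi\in\Pi_M$.

We may assume that the features span $\R^d$. Then $\|v\|_\phi=\sup_z|\phi(z)^Tv|$ is a norm, where $z$ ranges over state-action pairs. A query $z$ reveals the equation $x(z)^T\theta^\pi_M=r(z)$, where
\[
x(z)=\phi(z)-\gamma\,\mathbb E_{s'\sim p(\cdot|z)}\big[\phi(s',\pi(s'))\big].
\]
The evaluation is complete once the collected vectors $x(z)$ span $\R^d$.

\textbf{Part (c).} Suppose $v\ne0$ is orthogonal to all vectors collected so far. Query a pair $z$ with $|\phi(z)^Tv|>\gamma\|v\|_\phi$. Then $x(z)^Tv\neq0$, so the rank increases, and $d$ queries suffice. This is the argument of \citet[Theorem B.2]{JPR24} with $\|\cdot\|_\phi$ in place of the Euclidean norm.

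\textbf{Parts (a) and (b).} Choose pairs $z^1,\dots,z^d$ whose features have at least half the largest possible absolute determinant, as in \citet{AK08}. By Cramer's rule, $\|v\|_\phi\le2d\max_i|\phi(z^i)^Tv|$ for all $v$.

Fix $v\ne0$ and a maximising index $i$. Let $z_0=z^i,z_1,z_2,\dots$ be a trajectory that follows $\pi$ after the first action. Let $\tau$ be the first $t<L$ with $x(z_t)^Tv\ne0$, and set $\tau=L$ if there is none. The process $\gamma^{t\wedge\tau}\phi(z_{t\wedge\tau})^Tv$ is a martingale. Therefore
\[
\frac{\|v\|_\phi}{2d}\le|\phi(z_0)^Tv|\le\big(\mathbb P(\tau<L)+\gamma^L\big)\|v\|_\phi,
\]
and $\gamma^L\le1/(4d)$ gives $\mathbb P(\tau<L)\ge1/(4d)$.

Hence the vectors $x(z)$ of the pairs reachable from $z^1,\dots,z^d$ at times $t<L$ span $\R^d$. For $z^i=(s,a)$, two triplets of length $L$ started at $s$ cover these pairs. One uses $\pi$ modified to play $a$ at $s$, and covers the trajectory until it first returns to $s$. The other uses $\pi$ and covers the rest. This proves (a).

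For (b), the learner samples trajectories itself from the returned distributions, advancing all of them by one step per batch. Call one trajectory from each $z^i$ a sweep. Consider independent sweeps in a fixed order. While the rank is below $d$, each sweep increases it with probability at least $1/(4d)$. So $d\lceil4d\log(2dI/\delta)\rceil$ sweeps, run in parallel over $L$ batches, reach full rank except with probability $\delta/(2I)$. A union bound over the $I$ evaluations completes the proof. \qed

\section{Nearly Orthogonal Vectors and Random Subspaces}

\begin{lemma}\label{lem:code}
For $N\ge3$ and $\zeta\in(0,1)$, there are unit vectors $g_1,\dots,g_N$ in dimension at most $40\zeta^{-2}\log N$ with $0\le\ip{g_a}{g_b}\le\zeta$ for all $a\ne b$.
\end{lemma}

\begin{proof}
Draw $N$ independent uniform words of length $k=\lceil12\zeta^{-1}\log N\rceil$ over an alphabet of size $\lceil2/\zeta\rceil$. The number of positions in which two words agree is binomial with mean at most $\zeta k/2$. By the Chernoff bound, it exceeds $\zeta k$ with probability at most $e^{-\zeta k/6}\le N^{-2}$. So there is an outcome in which no pair agrees in more than $\zeta k$ positions. Encode each letter by its indicator vector, concatenate, and divide by $\sqrt k$.
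\end{proof}

\begin{lemma}\label{lem:proj}
Let $B\subset\R^m$ be a subspace of dimension $m'$, and let $4(1-\gamma)m'\le r<m'$. Let $P$ be the orthogonal projection onto a uniformly random subspace of $B$ of dimension $m'-r$. For every fixed $X\in\R^{m\times q}$,
\[
\mathbb P\big(\|PX\|>\gamma\|X\|\big)\le q\,e^{-r/11}.
\]
\end{lemma}

\begin{proof}
We use \citet[Lemma 2.2(a)]{DG03}: for $\beta<1$, the squared projection of a unit vector of $\R^{m'}$ onto a uniformly random $r$-dimensional subspace is at most $\beta r/m'$ with probability at most $\exp(\frac r2(1-\beta+\log\beta))$. For $\beta=1/2$ this probability is at most $e^{-r/11}$.

Project each column of $X$ onto $B$, and apply this bound to the orthogonal complement in $B$ of the range of $P$. Except with probability $qe^{-r/11}$, every column loses at least a fraction $r/(2m')\ge2(1-\gamma)$ of its squared norm. Finally, $1-2(1-\gamma)\le\gamma^2$.
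\end{proof}

\section{Proof of Theorem \ref{thm:induced}}\label{app:induced}

\subsection{MDP Class}

Set
\[
J=K+1,\qquad\beta=\frac1{4J},\qquad\zeta=\frac{\gamma\beta}3,\qquad N=\lceil24Je^\ell\rceil,\qquad f_0=\frac1{\sqrt{2H}}.
\]
Take $g_1,\dots,g_N\in\R^q$ from Lemma \ref{lem:code}, so that $q=O(J^2\ell)$.

\begin{itemize}[leftmargin=*]
\item \textbf{Action-space:} $\mathcal A=[N]^2$. For $e=(a,b)$, let $G_e=g_a\otimes g_b$. These are unit vectors, and $0\le\ip{G_e}{G_{e'}}\le\zeta$ for $e\ne e'$.

\item \textbf{State-space:} For $j\in[J]$, $e\in\mathcal A$ and $w\in[0,1]$, there are two states $\mathsf{miss}(j,e,w)$ and $\mathsf{hit}(j,e,w)$ in layer $j$. The starting state $\bar s$ forms layer $J+1$. Layer $0$ is an absorbing state $\bot$ with zero rewards and zero features.

\item \textbf{Moves:} A \emph{move} is a triple $(j,e,w)\in\{0,\dots,J\}\times\mathcal A\times[0,1]$. Each action triggers a random move, which then determines the reward and the next state. At $\bar s$, action $e'$ triggers $(J,e',1)$. At a state with label $(j,e,w)$ and $e=(a,b)$, action $e'=(a',b')$ triggers one of three moves:
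\[
\begin{array}{c|c|c}
\text{probability}&\text{at }\mathsf{miss}(j,e,w)&\text{at }\mathsf{hit}(j,e,w)\\\hline
\beta&(j-1,e',1)&(j-1,e',1)\\[2pt]
\beta&\big(j,(b',b),\ \frac{w}{\gamma\beta}\ip{g_a}{g_{b'}}\ind{b'\ne a}\big)&(j,e,0)\\[2pt]
1-2\beta&(j-1,e',0)&(j-1,e',w\ind{e'=e})
\end{array}
\]
All weights lie in $[0,1]$ because $\zeta\le\gamma\beta$.

\item \textbf{Feature-map:} There are $J+1$ blocks of dimension $1+q^2$, indexed by $0,\dots,J$. The move $(j,e,w)$ has feature $(1,wG_e)/\sqrt2$ in block $j$ and zero elsewhere. The feature of a state-action pair is the expected feature of its move, so $\|\phi\|\le1$. The dimension is $O(K^5\ell^2)$, and we pad with zeros up to $d$.

\item \textbf{Policies:} $\Pi_M=\Pi$ is the set of policies that play the same action at all states of each layer. The policy $\pi_0$ always plays $(1,1)$, and $\mathcal G$ breaks ties lexicographically.
\end{itemize}

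\subsection{Instance of the class}

An instance is specified by keys $k_1,\dots,k_J\in[N]$. Put $k_{-1}=k_0=1$ and $e_j=(k_{j-1},k_j)$.

A move $(0,e,w)$ pays $wf_0\ip{G_e}{G_{e_0}}$ and leads to $\bot$. For $j\ge1$, a move $(j,(a,b),w)$ pays nothing and leads to
\[
\begin{cases}
\mathsf{hit}\big(j,\ e_{j-1},\ w\ip{g_b}{g_{k_j}}\big)&\text{if }a=k_{j-1},\\
\mathsf{miss}\big(j,(a,b),w\big)&\text{otherwise.}
\end{cases}
\]
The reward of a state-action pair is the expected payment of its move. Layers never increase along a trajectory.

\subsection{Realizability}

Fix $\pi\in\Pi$ and let $p_j$ be its action in layer $j$. Put $h_0=0$, and for $j\in[J]$ define non-negative numbers $f_j$ and $h_j$ by
\begin{align}
f_j&=\gamma(1-2\beta)\,\ind{p_j=e_{j-1}}\,f_{j-1},\label{eq:f}\\
h_j&=\gamma\Big[(1-\beta)h_{j-1}+\beta h_j+\beta f_{j-1}\ip{G_{p_j}}{G_{e_{j-1}}}\Big].\label{eq:h}
\end{align}

\begin{lemma}\label{lem:realA}
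$Q^\pi=\phi^T\theta$, where block $j$ of $\theta$ is $\sqrt2\,(h_j,f_jG_{e_j})$. Moreover $\|\theta\|\le1$.
\end{lemma}

\begin{proof}
Let $Q=\phi^T\theta$. It vanishes at $\bot$, and elsewhere $Q(s,e')$ is the expectation, over the triggered move, of
\[
U(j,e,w)=h_j+wf_j\ip{G_e}{G_{e_j}}.
\]
It is enough to show that $U$ of each move equals its payment plus $\gamma Q(s^+,\pi(s^+))$, where $s^+$ is the state it leads to. This is immediate for $j=0$.

Consider a move $(j,e,w)$ with $j\ge1$ and $e=(a,b)$, and write $p_j=(a',b')$. In $\gamma Q(s^+,p_j)$, the terms that do not involve $w$ add up to $h_j$ by \eqref{eq:h}. We compute the remaining term.

\textbf{Case 1: $a=k_{j-1}$.} Then $s^+$ is a hit state, and the term is
\[
\gamma(1-2\beta)\,w\ip{g_b}{g_{k_j}}\ind{p_j=e_{j-1}}f_{j-1}=wf_j\ip{g_b}{g_{k_j}}=wf_j\ip{G_e}{G_{e_j}}.
\]

\textbf{Case 2: $a\ne k_{j-1}$.} Then $s^+$ is a miss state, and the term is
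\[
w\ip{g_a}{g_{b'}}\ind{b'\ne a}\,f_j\,\ip{g_{b'}}{g_{k_{j-1}}}\ip{g_b}{g_{k_j}}.
\]
If $f_j\ne0$, then $b'=k_{j-1}\neq a$ by \eqref{eq:f}, and the term equals $wf_j\ip{G_e}{G_{e_j}}$. If $f_j=0$, both expressions vanish.

For the norm, \eqref{eq:h} gives $(1-\beta)h_j\le\gamma[(1-\beta)h_{j-1}+\beta f_{j-1}]$, so $h_j\le\gamma(h_{j-1}+2\beta f_{j-1})$. Adding \eqref{eq:f} gives $h_j+f_j\le\gamma(h_{j-1}+f_{j-1})$, and hence $h_j+f_j\le\gamma^jf_0$. Therefore $\|\theta\|^2\le2f_0^2\sum_j\gamma^{2j}\le2f_0^2H=1$.
\end{proof}

\subsection{Closure}

\begin{lemma}\label{lem:closeA}
Let $\pi\in\Pi$ and $j\in[J+1]$. At every state of layer $j$, the policy $\mathcal G(Q^\pi)$ plays $e_{j-1}$ if $f_{j-1}>0$, and plays $(1,1)$ otherwise. In particular $\mathcal G(Q^\pi)\in\Pi$.
\end{lemma}

\begin{proof}
At $\bar s$, this follows from $Q^\pi(\bar s,e')=h_J+f_J\ip{G_{e'}}{G_{e_J}}$. At a state $s$ of layer $j\le J$,
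\[
Q^\pi(s,e')=(1-\beta)h_{j-1}+\beta h_j+\beta f_{j-1}\ip{G_{e'}}{G_{e_{j-1}}}+\Delta(s,e'),
\]
where $\Delta\ge0$. At a miss state, $\Delta\le\zeta f_j/\gamma\le\zeta f_{j-1}$. At a hit state, $\Delta\le f_{j-1}\ip{G_{e'}}{G_{e_{j-1}}}$. So the last two terms sum to at least $\beta f_{j-1}$ when $e'=e_{j-1}$, and to at most $2\zeta f_{j-1}$ otherwise. Since $2\zeta<\beta$, the action $e_{j-1}$ is the unique maximiser when $f_{j-1}>0$. When $f_{j-1}=0$, all actions tie.
\end{proof}

Assumption \ref{ass:main} therefore holds. Let $\pi^\star\in\Pi$ play $e_{j-1}$ in every layer $j\geq1$. It is greedy for its own action-value, so it is optimal. For this policy, $f_J=\gamma^J(1-2\beta)^Jf_0\ge\gamma^Jf_0/2$. Any policy with $\widehat\pi(\bar s)\ne e_J$ then satisfies
\begin{equation}\label{eq:gapA}
V^\star(\bar s)-V^{\widehat\pi}(\bar s)\ge V^\star(\bar s)-Q^\star(\bar s,\widehat\pi(\bar s))\ge(1-\zeta)\frac{\gamma^{K+1}}{2\sqrt{2H}}\ge\frac{\gamma^K}{4\sqrt H},
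\end{equation}
where we used $\zeta\le1/24$ and $\gamma\ge6/7$. If only $|Q^\pi|\le1$ is required, we may take $f_0=1$, and the factor $\sqrt H$ disappears.

The policy $\pi_0$ agrees with $\pi^\star$ in layer $1$. By Lemma \ref{lem:closeA} and induction, the $i$-th iterate of policy iteration agrees with $\pi^\star$ in layers $1,\dots,i+1$. So LSPI is optimal after $J=K+1$ batches.

\subsection{Proof of Theorem \ref{thm:induced}}

Draw $k_1,\dots,k_J$ independently and uniformly, and let $M$ be the resulting MDP. Let $\mathcal F_i$ be generated by the learner's internal randomness and $k_1,\dots,k_i$. Let $M_i$ be obtained from $M$ by sending every move $(j,e,w)$ with $j>i$ to $\mathsf{miss}(j,e,w)$. Then $M_i$ is $\mathcal F_i$-measurable. Put $n=\lfloor e^\ell\rfloor$.

Consider a \emph{simulated run} of the learner, with the same internal randomness, in which batch $i$ is answered by $M_i$. In this run the triplets of batch $i$ are $\mathcal F_{i-1}$-measurable, and the output is $\mathcal F_K$-measurable.

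Let $Z_i$ be the list of queries of simulated batch $i$ whose states lie in layers above $i$. Order it by the earliest time at which some triplet reaches the query, breaking ties in a fixed way. A trajectory that ends above layer $i$ uses only moves with $j>i$, and in $M_i$ these do not depend on the keys. Hence $Z_i$ is $\mathcal F_{i-1}$-measurable.

Call a query of batch $i$ \emph{bad} if it can trigger a move $(j,(a,b),w)$ with $j>i$ and $a=k_{j-1}$. Only queries in $Z_i$ can be bad, and a query that is not bad has the same feedback in $M$ and $M_i$. Each query can trigger at most three moves, and $k_i,\dots,k_J$ are independent of $\mathcal F_{i-1}$. So the event $E_i$ that one of the first $n+1$ elements of $Z_i$ is bad has probability at most $3(n+1)/N$.

Suppose that no $E_i$ occurs. We show by induction that the true and simulated runs coincide. Assume that they submit the same triplets in batch $i$. Each of the first $n+1$ elements of $Z_i$ is reached through earlier elements of the list, which are not bad. So it also belongs to the true query set $\mu_i$. Since $|\mu_i|\le n$, the list has at most $n$ elements. It therefore contains no bad query, and the two runs obtain the same queries and feedback.

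The simulated output is independent of $k_J$, so it plays $e_J$ at $\bar s$ with probability at most $1/N$. In the true run,
\[
\mathbb P\big(\widehat\pi(\bar s)=e_J\big)\le\frac{3K(n+1)+1}N\le\frac14.
\]
The same bound holds for some fixed choice of the keys. By \eqref{eq:gapA}, the learner is not $(\eps,1/2)$-sound. \qed

\begin{remark}
\citet{Zanette21} charges a triplet only its length, and then LSPI costs $2dL$ per batch in every MDP. The lower bound also holds with this accounting. In our class a trajectory changes layer at most $J+1$ times, each time in one of at most two ways, and is otherwise determined by the policy. A total length $n$ thus induces at most $n(2n+1)^{J+1}\le(3n)^{K+3}$ queries, and Theorem \ref{thm:induced} applies with $\ell=(K+3)\log(3n)$.
\end{remark}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}

\subsection{MDP Class}

Set
\[
\eta=1-\gamma\le\tfrac17,\quad\kappa=\tfrac\eta2,\quad R=\tfrac65,\quad\zeta=\tfrac1{50},\quad J=\Big\lfloor\frac{H\log(1/\eps)}{20}\Big\rfloor,\quad N=\lceil16e^\ell\rceil.
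\]
Since $H\log(1/\eps)>48$, we have $H\log(1/\eps)/40\le J\le e^\ell$.

The set of keys $\mathcal P$ is the disjoint union of pools $\mathcal P_0=\{b_0\}$, $\mathcal P_1=\{b_1\}$ and $\mathcal P_2,\dots,\mathcal P_{J+1}$, where each of the last $J$ pools has size $N$. The \emph{parity} of a key is the parity of the index of its pool. Apply Lemma \ref{lem:code} to $\mathcal P$, and place the even and the odd keys in two orthogonal copies of the resulting space. This gives unit vectors $g_b\in\R^q$ with $q=O(\ell)$ and $0\le\ip{g_a}{g_b}\le\zeta$ for $a\ne b$. Keys of opposite parity are orthogonal. Let $m=\lfloor d/(3q^2)\rfloor$ and $\mathcal X=\{X\in\R^{m\times q}:\|X\|\le R\}$.

\begin{itemize}[leftmargin=*]
\item \textbf{Action-space:} $\mathcal A=\mathcal P\times\mathcal B_m$.

\item \textbf{State-space:} A state is a tuple $s=(b,y,t,X,X',\rho')$ with $(b,y)\in\mathcal A$, $t\in[0,R]$, $X,X'\in\mathcal X$ and $|\rho'|\le\kappa$. We say that $s$ lies in room $b$.

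\item \textbf{Moves:} A move is a tuple $z=(b,y,t,X,\rho)$ with the same ranges. At the state $s$ above, action $(b',y')$ triggers the move
\begin{equation}\label{eq:moves}
\begin{cases}
(b,\ y',\ t,\ X',\ \rho')&\text{if }b'=b,\\[4pt]
\Big(b',\ y',\ \dfrac{1+\ip{g_{b'}}{g_b}\,t}\gamma,\ \dfrac{yg_b^T+\ip{g_{b'}}{g_b}X}\gamma,\ 0\Big)&\text{if }b'\ne b.
\end{cases}
\end{equation}
The second tuple is a valid move because $(1+\zeta R)/\gamma\le R$.

\item \textbf{Rewards and feature-map:} A state-action pair that triggers $z=(b,y,t,X,\rho)$ has reward $\rho$ and feature
\[
\tfrac13\big(\rho/\kappa,\ \ 1,\ \ yg_b^T,\ \ t\,g_b,\ \ X\otimes g_b\big).
\]
Its squared norm is at most $(3+2R^2)/9<1$. Its dimension is $2+mq+q+mq^2\le3mq^2\le d$, and we pad with zeros.
\end{itemize}
The instances differ only in the state to which each move leads.

\subsection{Instance of the class}

Let $r=\lceil11(\ell+\log(16q))\rceil=O(\ell)$. Define $m_0=m$ and $m_i=m_{i-1}-\lceil4\eta m_{i-1}\rceil-r$, stopping at the first index $T+1$ for which $m_{T+1}\le0$. We show in Appendix \ref{app:final} that $T\geq 40$. An instance is specified by the following objects, for each $j\in[J]$:
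\begin{itemize}[leftmargin=*]
\item subspaces $\R^m=B_{j,0}\supset B_{j,1}\supset\dots\supset B_{j,T}$ with $\dim B_{j,i}=m_i$, whose orthogonal projections we denote by $P_{j,i}$;
\item a unit vector $u_j\in B_{j,T}$;
\item a key $b_{j+1}\in\mathcal P_{j+1}$.
\end{itemize}
The keys $b_0,\dots,b_{J+1}$ form the \emph{path}, and we write $b^\star=b_{J+1}$.

\textbf{Parameters of a key:} Each key $a$ has a successor $\sigma(a)$ and a scale $\kappa_a$. On the path, $\sigma(b_j)=b_{j+1}$ for $j\le J$, $\sigma(b^\star)=b^\star$, and $\kappa_{b_j}=\gamma^{7(j+1)}\kappa$. Off the path, $\sigma(a)$ is whichever of $b_0,b_1$ has parity opposite to $a$, and $\kappa_a=\kappa$. We write $\kappa_\star=\kappa_{b^\star}$, which is the smallest scale. For every $a\ne b^\star$,
\begin{equation}\label{eq:succ}
\ip{g_a}{g_{\sigma(a)}}=0\qquad\text{and}\qquad\kappa_{\sigma(a)}\le\gamma^7\kappa_a.
\end{equation}
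Let $v_a=u_j$ if $a=b_j$ with $j\in[J]$, and let $v_a$ be the first coordinate vector otherwise. Define
\[
(h_a,W_a)=\begin{cases}
\big(-H\kappa_a/2,\ \ \kappa_av_ag_{\sigma(a)}^T\big)&\text{if }a\ne b^\star,\\
\big(+H\kappa_\star/2,\ \ 0\big)&\text{if }a=b^\star.
\end{cases}
\]

\textbf{Transition-function:} The move $z=(b,y,t,X,\rho)$ leads to the state $s^+(z)=(b,y,t,X,X',\rho')$, where $X'$ and $\rho'$ are defined as follows.
\begin{itemize}[leftmargin=*]
\item If $b=b_j$ for some $j\in[J]$ and $\|P_{j,i}X\|\le\gamma R$ for some $i\in[T]$, take the smallest such $i$. Set $X'=P_{j,i}X/\gamma$ and $\chi=0$.
\item In all other cases, set $X'=X$ and $\chi=1$.
\end{itemize}
Then set
\begin{equation}\label{eq:rho}
\rho'=\frac\eta\gamma\Big[h_b(1+\eta t)+\chi\ip{W_b}X\Big].
\end{equation}
When $\chi=0$, the state $s^+(z)$ does not depend on $u_j$ or $b_{j+1}$. From $\eta H=1$, $t\in[0,R]$ and $|\ip{W_b}X|\le\kappa_bR$, we obtain
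\begin{equation}\label{eq:rhobounds}
-\frac{\kappa_b}\gamma\Big(\frac12+\frac95\eta\Big)\le\rho'<0\quad\text{if }b\ne b^\star,\qquad\quad0<\rho'\le0.7\,\kappa_\star\quad\text{if }b=b^\star.
\end{equation}
In particular $|\rho'|\le\kappa$, so $s^+(z)$ is a valid state.

\textbf{Policies:} Let $\mathcal S^+_M$ be the set of states $s^+(z)$, over all moves $z$. Say that a policy \emph{has key $a$} if it plays an action in $\{a\}\times\mathcal B_m$ at every state of $\mathcal S_M^+$. Let $\Pi_M$ be the set of policies that have some key, and let $\pi_0$ always play $(b_0,0)$. The starting state is $\bar s=s^+(b_0,0,0,0,0)$, which is the same in all instances.

\subsection{Realizability}

For a key $a$ and a move $z=(b,y,t,X,\rho)$, define
\begin{equation}\label{eq:F}
F_a(z)=h_a+\ip{W_a}{yg_b^T}+\ip{g_a}{g_b}\big(\eta h_at+\ip{W_a}X\big).
\end{equation}

\begin{lemma}\label{lem:realB}
Let $\pi$ have key $a$. At a state-action pair that triggers $z=(b,y,t,X,\rho)$, the action-value of $\pi$ is $\rho+F_a(z)$. Hence $V^\pi(s^+(z))=F_a(z)/\gamma$ for every move $z$, and $Q^\pi=\phi^T\theta_a$ for
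\[
\theta_a=3\big(\kappa,\ h_a,\ W_a,\ \eta h_ag_a,\ W_a\otimes g_a\big)\in\mathcal B_d.
\]
\end{lemma}

\begin{proof}
Take any move $z$. Let $z^+$ be the move triggered at $s^+(z)$ by an action $(a,y')$, and let $\rho^+$ be its reward. The Bellman equation and the formula for $V^\pi$ both follow from the identity $\gamma(\rho^++F_a(z^+))=F_a(z)$, which we now check. We have $\ip{W_a}{y'g_a^T}=0$, by \eqref{eq:succ} if $a\neq b^\star$ and because $W_a=0$ otherwise. So $y'$ plays no role.

\textbf{Case 1: $a\ne b$.} By \eqref{eq:moves}, $\rho^+=0$ and
\[
\gamma F_a(z^+)=\gamma h_a+\eta h_a\big(1+\ip{g_a}{g_b}t\big)+\big\langle W_a,\ yg_b^T+\ip{g_a}{g_b}X\big\rangle=F_a(z),
\]
since $\gamma+\eta=1$.

\textbf{Case 2: $a=b$.} Here $F_a(z)=h_a(1+\eta t)+\ip{W_a}X$. By \eqref{eq:moves} and \eqref{eq:rho},
\[
\gamma\big(\rho^++F_a(z^+)\big)=h_a(1+\eta t)+\eta\chi\ip{W_a}X+\gamma\ip{W_a}{X'}.
\]
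If $\chi=1$, then $X'=X$ and the last two terms sum to $\ip{W_a}X$. If $\chi=0$, then $\gamma\ip{W_a}{X'}=\ip{P_{j,i}W_a}X=\ip{W_a}X$, because $u_j\in B_{j,i}$.

Finally, $|h_a|\le1/4$, $\|W_a\|\le\kappa$, $\eta|h_a|\le\kappa/2$ and $\kappa\le1/14$. Therefore $\|\theta_a\|^2\le9(\frac1{16}+\frac{13}4\kappa^2)<1$.
\end{proof}

\subsection{Closure}

\begin{lemma}\label{lem:closeB}
Let $\pi$ have key $a$, and let $s\in\mathcal S^+_M$. Under $Q^\pi(s,\cdot)$, the best action with key $\sigma(a)$ exceeds every action with another key by at least $\eta\kappa_a/11$. Hence every greedy policy for $Q^\pi$ has key $\sigma(a)$ and belongs to $\Pi_M$.
\end{lemma}

\begin{proof}
Write $s=s^+(z)$, and let $b$ be its room. Define the \emph{score} of a key $b'$ as
\[
S(b')=\max_{y'\in\mathcal B_m}\frac{Q^\pi(s,(b',y'))-h_a}{\kappa_a}.
\]
Let $\rho(b')$ be the reward for playing $b'$ at $s$. It equals $\rho'$ if $b'=b$, and $0$ otherwise.

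First let $a\ne b^\star$. In \eqref{eq:F}, the term $\ip{g_a}{g_b}\eta h_at$ is then never positive. Lemma \ref{lem:realB} and \eqref{eq:succ} give
\begin{align}
S(\sigma(a))&=1+\rho(\sigma(a))/\kappa_a,\label{eq:S1}\\
S(b')&\le\rho(b')/\kappa_a+\zeta(1+R)\le\rho(b')/\kappa_a+0.05\qquad\text{for }b'\notin\{a,\sigma(a)\},\label{eq:S2}\\
S(a)&=\frac{F_a(z)/\gamma-h_a}{\kappa_a}=\frac1\gamma\Big(\frac{F_a(z)-h_a}{\kappa_a}-\frac12\Big).\label{eq:S3}
\end{align}
The ratio $(F_a(z)-h_a)/\kappa_a$ is at most $R$ if $b=a$, at most $1$ if $b=\sigma(a)$, and at most $0.05$ otherwise.

\textbf{Case 1: $a\ne b^\star$ and $b\ne\sigma(a)$.} By \eqref{eq:S1}, $S(\sigma(a))=1$. By \eqref{eq:S3}, $S(a)\le0.7/\gamma<0.82$. By \eqref{eq:S2}, \eqref{eq:rhobounds} and $\kappa_\star\le\kappa_a$, every other key scores at most $0.75$.

\textbf{Case 2: $a\ne b^\star$ and $b=\sigma(a)$.} By \eqref{eq:S3}, $S(a)\le1/(2\gamma)$. By \eqref{eq:S2}, the keys other than $a$ and $\sigma(a)$ score at most $0.05$. By \eqref{eq:S1}, \eqref{eq:rhobounds} and \eqref{eq:succ},
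\[
S(\sigma(a))-\frac1{2\gamma}\ge\frac1\gamma\Big[\frac12-\eta-\gamma^7\Big(\frac12+\frac95\eta\Big)\Big].
\]
For $\eta\le1/7$ we have $\gamma^3\le1-2\eta$ and $\gamma^4\le1/(1+4\eta)$. So the bracket is at least
\[
\frac{1-2\eta}2\Big(1-\frac{1+3.6\eta}{1+4\eta}\Big)=\frac{\eta(1-2\eta)}{5(1+4\eta)}\ge\frac\eta{11}.
\]

\textbf{Case 3: $a=b^\star$.} Now $W_a=0$ and $F_a(z)\ge h_a>0$. So $S(a)=(F_a(z)/\gamma-h_a)/\kappa_a\ge1/(2\gamma)$. Every other key has a non-positive reward by \eqref{eq:rhobounds}, and scores at most $\zeta R/2$.
\end{proof}

Lemmas \ref{lem:realB} and \ref{lem:closeB} show that Assumption \ref{ass:main} holds for every greedy rule.

\subsection{One subspace per batch}

We now draw the instance at random, independently for each $j$. The subspace $B_{j,i}$ is uniform among the $m_i$-dimensional subspaces of $B_{j,i-1}$, and $u_j$ is a uniform unit vector of $B_{j,T}$. The key $b_{j+1}$ is uniform in $\mathcal P_{j+1}$ and independent of everything else.

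\begin{lemma}\label{lem:progress}
Consider a learner that makes at most $n'$ policy-free queries in at most $JT$ batches. The probability that it queries an action with key $b^\star$ is at most $n'(1/N+qe^{-r/11})$.
\end{lemma}

\begin{proof}
List the hidden objects as $JT$ items. For $j\in[J]$ and $i\in[T]$, item number $(j-1)T+i$ is $B_{j,i}$ if $i<T$, and is $(B_{j,T},u_j,b_{j+1})$ if $i=T$. Let $\mathcal F_k$ be generated by the learner's internal randomness and the first $k$ items.

We again define a simulated run, and we stop it if it attempts more than $n'$ queries. Consider a query in batch $k=(j-1)T+i$ that triggers the move $(b,y,t,X,\rho)$. Its reward is the same in all instances. We report its successor as follows.
\begin{enumerate}[leftmargin=*]
\item If $b\in\mathcal P_{j'}$ with $j'>j$, report the successor that the move would have if $b$ were off the path. This does not depend on the instance. Call the query \emph{bad} if $b=b_{j'}$.
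\item If $b=b_j$, call the query \emph{bad} if $\|P_{j,i}X\|>\gamma R$, and in that case report $\bar s$. Otherwise report the true successor. It has $\chi=0$ and is determined by $B_{j,1},\dots,B_{j,i}$.
\item In all other cases, report the true successor. Either $b$ is known from $\mathcal F_{k-1}$ to be off the path, or $b=b_{j'}$ with $j'<j$. In both cases the successor is determined by $\mathcal F_{k-1}$.
\end{enumerate}
By induction, the queries of simulated batch $k$ are $\mathcal F_{k-1}$-measurable and its answers are $\mathcal F_k$-measurable.

Condition on $\mathcal F_{k-1}$. The keys $b_{j+1},\dots,b_{J+1}$ are still uniform, so a query of the first kind is bad with probability $1/N$. The subspace $B_{j,i}$ is uniform in $B_{j,i-1}$, with codimension at least $\max\{4\eta m_{i-1},r\}$. By Lemma \ref{lem:proj}, a query of the second kind is bad with probability at most $qe^{-r/11}$. Summing over the batches, the expected number of bad queries is at most $n'(1/N+qe^{-r/11})$.

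If no query is bad, then every answer is correct and the simulated run is the true run. A query with key $b^\star$ is always bad, because $b^\star\in\mathcal P_{J+1}$ and $j\le J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}\label{app:final}

\textbf{The number of subspaces.} Let $A=H(r+1)/4$. For $i\le T+1$, the recursion for $m_i$ gives
\[
m_i+A\ge(1-4\eta)(m_{i-1}+A)\ge e^{-6\eta}(m_{i-1}+A),
\]
where we used $\eta\le1/7$. Since $m_{T+1}\le0$, $m=\Omega(d/\ell^2)$ and $r=O(\ell)$,
\begin{equation}\label{eq:T}
T+1\ge\frac H6\log\Big(1+\frac mA\Big)\ge\frac H6\log\Big(1+\frac{c_1d}{H\ell^3}\Big)
\end{equation}
for an absolute constant $c_1\in(0,1)$. The right-hand side increases with $H$, and $H\ge7$. So $d\ge C\ell^3$ with $C$ large enough ensures $T\ge40$. Put $L'=\lceil2H\rceil$. Then $JT\ge H\log(1/\eps)\ge2L'$, and also $L'\le e^\ell$.

\textbf{The optimal value.} Write $h_\star=H\kappa_\star/2=\gamma^{7(J+2)}/4$. Since $\log(1/\gamma)\le1.08\,\eta$ and $\eps\le10^{-3}$,
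\[
7(J+2)\log\frac1\gamma\le0.378\log\frac1\eps+2.16\le\log\frac1{8\eps}.
\]
Hence $h_\star\ge2\eps$. Lemma \ref{lem:realB}, applied to a policy with key $b^\star$, gives $V^\star(\bar s)\ge h_\star$.

\textbf{The learner's value.} Suppose that a learner uses $K\le JT/2$ batches and at most $e^\ell$ queries. Extend it by $L'$ batches of one query each, in which it follows its output $\widehat\pi$ from $\bar s$. The extended learner uses at most $JT$ batches and $2e^\ell$ queries. By Lemma \ref{lem:progress}, it queries the key $b^\star$ with probability at most
\[
2e^\ell\Big(\frac1{16e^\ell}+\frac1{16e^\ell}\Big)=\frac14.
\]
So there is a fixed instance on which, with probability at least $3/4$, the policy $\widehat\pi$ does not play $b^\star$ during its first $L'$ steps from $\bar s$.

All states on this trajectory belong to $\mathcal S_M^+$. By \eqref{eq:rhobounds}, the first $L'$ rewards are then non-positive and all later rewards are at most $0.7\kappa_\star$. Therefore
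\[
V^{\widehat\pi}(\bar s)\le0.7\,\kappa_\star H\gamma^{L'}\le1.4\,e^{-2}h_\star<\frac{h_\star}2,
\]
and $V^\star(\bar s)-V^{\widehat\pi}(\bar s)>h_\star/2\ge\eps$. The learner is not $(\eps,1/2)$-sound.

A sound learner must therefore have $K>JT/2$. The theorem follows from $J\ge H\log(1/\eps)/40$, inequality \eqref{eq:T}, and $\log(1+c_1x)\ge c_1\log(1+x)$. \qed

\begin{remark}\label{rem:robust}
The margin in Lemma \ref{lem:closeB} is at least $\eta\kappa_\star/11=2h_\star/(11H^2)>\eps/(3H^2)$. So if $\pi\in\Pi_M$ and $\|\widehat Q-Q^\pi\|_\infty\le\eps/(6H^2)$, every greedy policy for $\widehat Q$ belongs to $\Pi_M$.
\end{remark}

\end{document}
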